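# Wavelet Decompositions in Planar Tomography and the Floating Body

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear inverse problem one may threshold the wavelet coefficients of the unknown function, as in the wavelet–vaguelette decomposition, or those of the data, as in the vaguelette–wavelet decomposition. We compare the two for the planar Radon transform observed in small Gaussian white noise, using Meyer wavelets and a universal soft threshold $\tau$.

Suppose the image is the indicator of a convex body in the unit disc, of area at least $2\tau$. The vaguelette–wavelet risk is shown to lie within constant factors of the area of the union of all caps of area at most $\tau$, that is, of the complement of the floating body. The wavelet–vaguelette risk lies within constant factors of the smaller of the area and $\tau^{2/3}$ times the perimeter. The constants do not depend on the body, and no smoothness is assumed. Asymptotically, the ratio of the risks is therefore of the order of affine perimeter divided by perimeter. The vaguelette–wavelet estimator converges at a faster polynomial rate for convex polygons. Over Besov balls with $1\le p<2$ and $s>2/p-1$ the order is reversed, and we find the exact exponent of its rate.

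*Some key words:* Affine perimeter; Besov space; Floating body; Radon transform; Ridgelets; Sinogram denoising; Vaguelettes; Wavelets.

## 1 Introduction

In tomography an image $f$ has to be recovered from noisy measurements of its integrals along lines. Let $f\in L_2(\mathbb R^2)$ be supported in the closed unit disc $\mathbb D$. Put $e_\theta=(\cos\theta,\sin\theta)$, and let the *sinogram* $(Kf)(\theta,t)$ be the integral of $f$ along the line $x\cdot e_\theta=t$. We observe

$$y=Kf+\varepsilon\,\xi, \tag{1}$$

where $\xi$ is standard Gaussian white noise on the cylinder $Z=(\mathbb R/2\pi\mathbb Z)\times\mathbb R$ and $\varepsilon$ is known.

The wavelet–vaguelette decomposition of Donoho (1995) thresholds estimates of the wavelet coefficients of $f$. Abramovich & Silverman (1998) proposed to threshold the wavelet coefficients of $y$ instead, and then to invert $K$. They called this the vaguelette–wavelet decomposition. For homogeneous operators in one variable they proved that both methods are near-minimax over a range of Besov balls, and they left open when either should be preferred. They mention the Radon transform but do not treat it. In tomography their proposal is the familiar procedure of denoising the sinogram and then applying filtered backprojection.

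We ask which geometric feature of an object determines the error of this procedure. For convex objects there is a complete answer up to constants. The risk is comparable to the area swept out by the caps of area $\tau$, where $\tau$ is the threshold. By contrast, the wavelet–vaguelette risk is that of missing a boundary layer of thickness $\tau^{2/3}$. Thus the first risk is, up to constants, invariant under area-preserving affine maps that keep the object in the disc, although neither the wavelets nor the noise have this invariance. We also show that the Besov near-minimaxity of the vaguelette–wavelet method does not extend to tomography when $1\le p<2$.

Related theory for noisy tomography includes Kolaczyk (1996), Kerkyacharian, Le Pennec & Picard (2012) and del Álamo & Munk (2020). Cai (2002) and Johnstone & Paul (2014) removed logarithmic factors from the vaguelette–wavelet and wavelet–vaguelette rates respectively. The closest work is of two kinds. Candès & Donoho (2002) showed that, over images with $C^2$ edges, the wavelet–vaguelette rate is essentially $\varepsilon^{2/3}$, while curvelets essentially attain the optimal rate $\varepsilon^{4/5}$. Secondly, backprojected wavelets are close relatives of ridgelets, which are known to be efficient for straight edges but not for curved ones (Candès & Donoho, 1999; Donoho, 2000). That work anticipates the qualitative contrast between a polygon and a disc. To our knowledge, the two-sided risk formula for every convex body, its expression through the floating body, and the Besov exponent are new. Affine length has arisen by a different route in the approximation of images by adapted triangulations (Mirebeau & Cohen, 2010).

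Section 2 defines the estimators, and Section 3 reduces their risks to deterministic sums. Convex bodies are treated in Section 4 and Besov balls in Section 5. Section 6 summarizes the comparison and its limitations.

## 2 Two approaches to tomographic reconstruction

### 2.1 Notation and filtered backprojection

Throughout, $\varepsilon$ is sufficiently small, $J$ is the integer with $\varepsilon^{-1}\le 2^J<2\varepsilon^{-1}$, and

$$\tau=\varepsilon\{6\log(1/\varepsilon)\}^{1/2}. \tag{2}$$

With $n=\varepsilon^{-2}$, this is $\varepsilon\{2(1+2\alpha/d)\log n\}^{1/2}$ for index $\alpha=1/2$ and dimension $d=2$. It is the planar form of the universal threshold of Abramovich & Silverman (1998). Write $\delta_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

Call a function on $Z$ *even* if it is invariant under $(\theta,t)\mapsto(\theta+\pi,-t)$. Every sinogram is even. Let $\mathcal F$ be the Fourier transform in $t$. The filtered backprojection $K^{-1}g$ is the function whose Fourier transform at $\omega e_\theta$ is $\frac12\{\mathcal Fg(\theta,\omega)+\mathcal Fg(\theta+\pi,-\omega)\}$. It depends only on the even part of $g$, and $K^{-1}Kf=f$ by the projection-slice theorem. Plancherel's theorem in polar coordinates gives

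$$\|K^{-1}g\|^2\le\|g\|_*^2:=\frac1{8\pi^2}\iint|\omega|\,|\mathcal Fg(\theta,\omega)|^2\,d\omega\,d\theta, \tag{3}$$

with equality for even $g$.

Fix a Meyer scaling function $\phi$ and wavelet $\psi$ (Meyer, 1992). They are real Schwartz functions with $\phi(-t)=\phi(t)$ and $\psi(1-t)=\psi(t)$. Their Fourier transforms are supported in $|\omega|\le4\pi/3$ and $2\pi/3\le|\omega|\le8\pi/3$ respectively. For any function $u$, put $u_{jk}(t)=2^{j/2}u(2^jt-k)$.

### 2.2 The wavelet–vaguelette estimator

Let $(\chi_\nu)$ be the usual orthonormal basis of $L_2(\mathbb R^2)$ generated by $\phi$ and $\psi$. The index $\nu$ comprises a level $j\ge0$, a position $k\in\mathbb Z^2$ and a type, and the scaling functions are counted in level $0$. Put $b_\nu=\langle f,\chi_\nu\rangle$. The vaguelettes $U_\nu=(4\pi)^{-1}|\partial_t|K\chi_\nu$ satisfy $\langle Kf,U_\nu\rangle=b_\nu$ and $\|U_\nu\|^2\asymp2^j$. Define

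$$\hat f^{\rm WVD}=\sum_{j<J,\ |k|_\infty\le2^J}\delta_{\tau\|U_\nu\|}(\langle y,U_\nu\rangle)\,\chi_\nu,\qquad R_{\rm WVD}(f)=E\|\hat f^{\rm WVD}-f\|^2 .$$

### 2.3 The vaguelette–wavelet estimator

Let $\phi^\circ_{il}$ and $\psi^\circ_{il}$, with $l$ taken modulo $2^i$, be the periodized Meyer functions, normalized in $L_2(d\theta)$. They are trigonometric polynomials of degree at most $2^{i+2}/3$, and $\psi^\circ_{il}$ contains no frequency below $2^i/3$. We use the orthonormal basis $(\Psi_\mu)$ of $L_2(Z)$ whose members at level $j\ge0$ are

$$\psi_{jk}(t)\phi^\circ_{j+5,l}(\theta),\qquad\psi_{jk}(t)\psi^\circ_{j+5,l}(\theta),\qquad\phi_{jk}(t)\psi^\circ_{j+5,l}(\theta),$$

together with $\phi_{0k}(t)\phi^\circ_{5,l}(\theta)$ at level $0$. The offset $5$ makes the angular resolution adequate for objects in $\mathbb D$. Members of the first kind are called *principal* and are written $\Psi_{jkl}$. With $\theta_{jl}=2\pi l2^{-j-5}$ and distance measured on the circle,

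$$|\phi^\circ_{j+5,l}(\theta)|\le C_M2^{j/2}(1+2^j|\theta-\theta_{jl}|)^{-M}\quad\text{for every }M. \tag{4}$$

The joint spectra in $(\theta,t)$ of the different levels have bounded overlap, and $|\omega|\le C2^j$ at level $j$. Hence

$$\|g\|_*^2\le C\sum_\mu2^j\langle g,\Psi_\mu\rangle^2 . \tag{5}$$

In the other direction, Bessel's inequality in each variable and the support of $\mathcal F\psi$ give

$$\sum_{j,k,l}2^j\langle g,\Psi_{jkl}\rangle^2\le\int\sum_{j,k}2^j\langle g(\theta,\cdot),\psi_{jk}\rangle^2d\theta\le C\|g\|_*^2 . \tag{6}$$

These two inequalities take the place of the Riesz basis condition of the one-dimensional theory.

Let $\Lambda$ consist of the indices with $j<J$ for which $|k|\le2^J$ if the factor in $t$ is $\phi_{jk}$, and $|k+\frac12|\le2^J$ if it is $\psi_{jk}$. The map $(\theta,t)\mapsto(\theta+\pi,-t)$ permutes the basis and preserves $\Lambda$. Define

$$\hat f^{\rm VWD}=K^{-1}\sum_{\mu\in\Lambda}\delta_\tau(\langle y,\Psi_\mu\rangle)\Psi_\mu,\qquad R_{\rm VWD}(f)=E\|\hat f^{\rm VWD}-f\|^2 . \tag{7}$$

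## 3 Derivation of the risk bounds

In this section the constants may depend on an upper bound for $\|f\|_1$. If $X\sim N(d,\varepsilon^2)$, then

$$\tfrac19\min(d^2,\tau^2)\le E\{\delta_\tau(X)-d\}^2\le\varepsilon^5+2\min(d^2,\tau^2). \tag{8}$$

The upper bound follows from the standard bound $\varepsilon^2e^{-\tau^2/(2\varepsilon^2)}+\min(d^2,\tau^2+\varepsilon^2)$; see Donoho & Johnstone (1994). For the lower bound, the negative of the bias is odd and increasing in $d$. Its derivative is $\Pr(|X|<\tau)$, which exceeds $1/3$ for $0\le d\le\tau$ whenever $\tau\ge\varepsilon$.

For either estimator, the sum of $2^j$ over the retained indices is at most $C2^{3J}\le C\varepsilon^{-3}$. By (8) and orthonormality,

$$c\sum_\nu\min(b_\nu^2,2^j\tau^2)\le R_{\rm WVD}(f)\le C\sum_\nu\min(b_\nu^2,2^j\tau^2)+\sum_{\nu\ \rm omitted}b_\nu^2+C\varepsilon^2. \tag{9}$$

Since $f$ is supported in $\mathbb D$, we also have $|b_\nu|\le C_M|k|^{-M}$ when $|k|_\infty\ge2^{j+1}$.

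For the second estimator we first dispose of the coefficients that a sinogram can hardly excite.

**Lemma 1.** *Let $u$ be $\phi$ or $\psi$, let $j\ge0$, and put $G(\theta)=\langle Kf(\theta,\cdot),u_{jk}\rangle$. For every $M$,*

*(a) $\sup|G|\le C_M|k|^{-M}$ if $|k|\ge2^{j+1}$;*

*(b) $|\langle G,\psi^\circ_{il}\rangle|\le C_M2^{-Mi}(1+|k|)^{-M}$ if $i\ge j+5$.*

*Proof.* We have $G(\theta)=\int f(x)u_{jk}(x\cdot e_\theta)\,dx$. In case (a), $|2^jx\cdot e_\theta-k|\ge|k|/2\ge2^j$ on $\mathbb D$, and the claim follows from the decay of $u$.

For (b), Fourier inversion writes $G$ as a superposition, of total weight at most $C2^{j/2}$, of functions $\exp(\mathrm i\omega x\cdot e_\theta)$ with $|x|\le1$ and $|\omega|\le8\pi2^j/3$. If $|n|\ge2^i/3$, then $|\omega|\le\pi|n|/4$. Moving the contour in $\theta$ by $\pm\mathrm i/2$ bounds the $n$th Fourier coefficient of each such function by

$$\exp\{|\omega|\sinh(\tfrac12)-|n|/2\}\le e^{-|n|/12}.$$

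Thus $|\langle G,\psi_{il}^\circ\rangle|\le C_M2^{-Mi}$ for every $M$, which suffices if $|k|<2^{j+1}$. For other $k$, take the geometric mean of this bound and (a). ∎

Put $d_\mu=\langle Kf,\Psi_\mu\rangle$. Call $\mu$ *minor* if it is not principal or if $|k|\ge2^{j+1}$. By Lemma 1, minor coefficients satisfy $|d_\mu|\le C_M2^{-Mj}(1+|k|)^{-M}$; the finitely many at level $0$ that the lemma does not cover are bounded. For $0<\eta\le1$, therefore,

$$\sum_{\mu\ \rm minor}2^j\min(d_\mu^2,\tau^2)\le\tau^{2-\eta}\sum_{\mu\ \rm minor}2^j|d_\mu|^\eta\le C_\eta\tau^{2-\eta}. \tag{10}$$

Write $F_{jk}(\theta)=\langle Kf(\theta,\cdot),\psi_{jk}\rangle$. For $j\ge0$, part (b) also gives the orthogonal decomposition

$$F_{jk}=\sum_ld_{jkl}\,\phi^\circ_{j+5,l}+\rho_{jk},\qquad\sum_k\|\rho_{jk}\|^2\le C_M2^{-Mj}. \tag{11}$$

Define

$$S_\tau(g)=\sum_{j\ge0}\sum_{k,l}2^j\min(\langle g,\Psi_{jkl}\rangle^2,\tau^2).$$

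Since $\min(|x|,\tau)$ is subadditive in $x$, Minkowski's inequality shows that $S_\tau^{1/2}$ is subadditive in the coefficient sequence.

**Proposition 1.** *For $0<\eta\le1$,*

$$cS_\tau(Kf)\le R_{\rm VWD}(f)\le CS_\tau(Kf)+C\sum_{j\ge J}\sum_{k,l}2^jd_{jkl}^2+C_\eta\tau^{2-\eta}.$$

*Proof.* Let $\zeta$ be the difference between the sum in (7) and $Kf$. Its coefficients $\zeta_\mu$ are independent. An index outside $\Lambda$ is either minor or has $j\ge J$, and the minor ones contribute $O(2^{-2J})$ to $\sum2^jd_\mu^2$. The upper bound now follows from (3), (5), (8) and (10).

By independence,

$$R_{\rm VWD}(f)=\|K^{-1}E\zeta\|^2+\sum_{\mu\in\Lambda}\operatorname{var}(\zeta_\mu)\|K^{-1}\Psi_\mu\|^2 .$$

The function $E\zeta$ is even, so (3) and (6) bound the first term from below. The even part of $\Psi_{jkl}$ has inner product $1/2$ with $\Psi_{jkl}$, so the same two relations give $\|K^{-1}\Psi_{jkl}\|^2\ge c2^j$. Hence

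$$R_{\rm VWD}(f)\ge c\sum_{j,k,l}2^jE\zeta_{jkl}^2 , \tag{12}$$

and (8) completes the proof. ∎

## 4 Comparison for convex bodies

### 4.1 Caps and the main result

Let $B$ be a planar convex body, with area $|B|$, perimeter $P(B)$ and indicator $1_B$. A *cap* is the intersection of $B$ with a closed half-plane. The union of all caps of area at most $v$ is the *wet part*, and its complement in $B$ is, up to its boundary, the *floating body*. Let $A_B(v)$ be the area of the wet part.

**Theorem 1.** *There are $\varepsilon_0,c,C>0$, depending only on the Meyer wavelet, such that for $\varepsilon\le\varepsilon_0$ and every convex body $B\subset\mathbb D$ with $|B|\ge2\tau$,*

$$c\,A_B(\tau)\le R_{\rm VWD}(1_B)\le C\,A_B(\tau), \tag{13}$$

$$c\min\{|B|,P(B)\tau^{2/3}\}\le R_{\rm WVD}(1_B)\le C\min\{|B|,P(B)\tau^{2/3}\}. \tag{14}$$

The body may depend on $\varepsilon$. The idea behind (13) is that the largest sinogram coefficients at level $j$ and angle $\theta$ are about as large as the area of the cap of depth $2^{-j}$ in direction $\theta$. Thresholding therefore resolves the boundary down to the depth at which that area is $\tau$.

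### 4.2 Examples

Let $\kappa$ be the curvature of $\partial B$, which exists almost everywhere. The *affine perimeter* $\Omega(B)$ is the integral of $\kappa^{1/3}$ with respect to arc length. Schütt & Werner (1990) proved that, for every convex body,

$$v^{-2/3}A_B(v)\to\tfrac12(3/2)^{2/3}\,\Omega(B)\qquad(v\to0).$$

Theorem 1 therefore has the following consequence.

**Corollary 1.** *For every fixed convex body $B\subset\mathbb D$, with constants independent of $B$,*

$$c\,\frac{\Omega(B)}{P(B)}\le\liminf_{\varepsilon\to0}\frac{R_{\rm VWD}(1_B)}{R_{\rm WVD}(1_B)}\le\limsup_{\varepsilon\to0}\frac{R_{\rm VWD}(1_B)}{R_{\rm WVD}(1_B)}\le C\,\frac{\Omega(B)}{P(B)}.$$

For a fixed convex body, then, the vaguelette–wavelet rate is never the slower of the two. It is strictly faster precisely when $\kappa=0$ almost everywhere. This holds for most convex bodies in the sense of Baire category (Zamfirescu, 1980).

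For an ellipse with semi-axes $a\ge b$, we have $\Omega/P\asymp(b/a^2)^{1/3}$. Small discs favour the wavelet–vaguelette method, and long thin ellipses favour its competitor, in each case by arbitrarily large factors.

For a convex polygon with $m$ vertices, $A_B(v)\sim\frac12mv\log(1/v)$ as $v\to0$ (Schütt, 1991). The two risks are then of orders $\varepsilon\log^{3/2}(1/\varepsilon)$ and $\varepsilon^{2/3}\log^{1/3}(1/\varepsilon)$. The first is nearly the best possible.

**Corollary 2.** *Fix $m\ge4$, and consider the convex polygons in $\mathbb D$ with at most $m$ vertices and area at least $1/2$. Over their indicators, the maximum vaguelette–wavelet risk is within a factor $Cm\log^2(1/\varepsilon)$ of the minimax risk.*

*Proof.* Cut the polygon into at most $m$ triangles. Its wet part lies in the union of their wet parts. Affine invariance and the asymptotic formula for a single triangle give $A_B(\tau)\le Cm\tau\log(1/\tau)$.

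For the lower bound, compare the centred unit square with the rectangle obtained by adding a strip $T$ of thickness $h$ along one side. The squared distance between their indicators is $h$, whereas

$$\|K1_T\|^2\le\int h\min(2,h/|\cos\theta|)\,d\theta\le Ch^2\log(1/h).$$

For $h=\varepsilon\{\log(1/\varepsilon)\}^{-1/2}$ the Kullback–Leibler divergence is bounded. Le Cam's two-point inequality shows that the minimax risk is at least $ch$. ∎

### 4.3 Proof of Theorem 1

#### 4.3.1 The wet part as an integral of squared chords

Fix a direction $\theta$, and measure depth from the supporting line of $B$ with outer normal $e_\theta$. Let $\ell(h)$ be the length of the chord at depth $h$, and let $v_\theta(h)=\int_0^h\ell$ be the area of the corresponding cap. Up to a reflection and a translation, $\ell$ is $K1_B(\theta,\cdot)$. It is concave on its support.

If $v_\theta(H)\le|B|/2$, then

$$\ell(H)\frac hH\le\ell(h)\le\ell(H)\Big(2-\frac hH\Big)\quad(0\le h\le H),\qquad\tfrac12H\ell(H)\le v_\theta(H)\le\tfrac32H\ell(H). \tag{15}$$

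The lower bounds follow from concavity. The right derivative of $\ell$ at $H$ is at least $-\ell(H)/H$, since otherwise the area beyond depth $H$ would be less than $\frac12H\ell(H)\le|B|/2$. Concavity then gives the upper bounds.

Let $w(\theta,v)$ be the length of the chord cutting off area $v$, and let $H_\theta$ be the depth at which $v_\theta=\tau$. Since $dv=\ell\,dh$, (15) gives

$$\int_0^\tau w(\theta,v)^2\frac{dv}v=\int_0^{H_\theta}\frac{\ell(h)^3}{v_\theta(h)}dh\ge\frac23\int_0^{H_\theta}\frac{\ell(h)^2}hdh\ge\frac13w(\theta,\tau)^2. \tag{16}$$

Put

$$Q(v)=\int_0^{2\pi}w(\theta,v)^2d\theta,\qquad I(\tau)=\int_0^\tau Q(v)\frac{dv}v .$$

We use two published facts about planar convex bodies, both with absolute constants.

(G1) For every convex body $E$ and $v>0$, we have $A_E(v)\le C|E|^{1/3}v^{2/3}$ (Bárány & Larman, 1988; see also Bárány, 2008).

(G2) If $\tau<|B|/256$, there are caps $E_1,\dots,E_m$ of $B$ with $|E_i|\le C\tau$ and $m\tau\le CA_B(\tau)$, such that every cap of area at most $\tau$ lies in one of them. This is the economic cap covering theorem of Bárány & Larman (1988) and Bárány (1989), in the form given as Theorem 4 of Bárány, Fodor & Vígh (2010).

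For $|B|/256\le\tau\le|B|/2$, (G2) holds with $m=1$ and $E_1=B$, because $A_B(\tau)\ge\tau$.

**Lemma 2.** *If $\tau\le|B|/2$, then $4A_B(\tau)\le Q(\tau)\le3I(\tau)\le CA_B(\tau)$.*

*Proof.* The middle inequality follows from (16).

For the first, let $V(\theta,t)=|B\cap\{x\cdot e_\theta\ge t\}|$, and use the coordinate $u=x\cdot e_{\theta+\pi/2}$ along chords. On lines meeting the interior of $B$, the function $V$ is continuously differentiable. Its derivative in $t$ is minus the chord length, and its derivative in $\theta$ is the integral of $u$ along the chord. Hence the solution $t(\theta)$ of $V=\tau$ is continuously differentiable, and $t'(\theta)$ is the $u$-coordinate of the midpoint of the chord.

Every point $x$ of the wet part lies on one of these chords. Indeed, the continuous function $V(\theta,x\cdot e_\theta)$ is at most $\tau$ in some direction and at least $\tau$ in the opposite one. The map $(\theta,u)\mapsto t(\theta)e_\theta+ue_{\theta+\pi/2}$ has Jacobian $|u-t'(\theta)|$, whose integral along the chord is $w(\theta,\tau)^2/4$. The area formula gives $A_B(\tau)\le Q(\tau)/4$.

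For the last inequality, let $v\le\tau$. Then $\int_0^vQ$ is the integral, with respect to $dt\,d\theta$, of the cubed chord length over $\{V\le v\}$. For two points on a line, the Blaschke–Petkantschin formula reads $dx\,dx'=|u-u'|\,du\,du'\,dt\,d\theta$, with $0\le\theta<\pi$. On a chord of length $w$ we have $\iint|u-u'|\,du\,du'=w^3/3$. So $\int_0^vQ$ is at most six times the measure of the pairs $(x,x')$ lying on the chord of a cap of area at most $v$.

By (G2), such a cap is also a cap of some $E_i$, so both points belong to the wet part of that $E_i$. By (G1),

$$\int_0^vQ\le6\sum_{i=1}^mA_{E_i}(v)^2\le Cm\tau^{2/3}v^{4/3}.$$

Splitting $(0,\tau]$ into dyadic intervals gives $I(\tau)\le Cm\tau\sum_{n\ge0}2^{-n/3}\le CA_B(\tau)$. ∎

#### 4.3.2 Two bounds on wavelet coefficients

The next lemma is a wavelet version of the chord estimate for Fourier transforms due to Podkorytov (1991).

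**Lemma 3.** *Let $u\ge0$ be concave on a bounded interval and zero elsewhere. Let $a_u(h)$ be the sum of its integrals over the two intervals of length $h$ that extend inwards from the endpoints. For all $j\in\mathbb Z$,*

$$\sum_k|\langle u,\psi_{jk}\rangle|\le C2^{j/2}a_u(2^{-j}).$$

*Proof.* Put $h=2^{-j}$, and take the interval to be $[0,L]$. We have $\sum_k|\psi_{jk}|\le C2^{j/2}$. If $L\le2h$, then $\|u\|_1\le a_u(h)$ and the claim follows.

Otherwise let $u_1$ be the continuous function that equals $u$ on $[h,L-h]$, vanishes outside $(0,L)$, and is linear on the two remaining intervals. It is concave on $[0,L]$, and $\|u-u_1\|_1\le a_u(h)$. The measure $u_1''$ has total variation

$$2\{u(h)+u(L-h)\}/h\le4a_u(h)/h^2.$$

Write $\psi=\Phi''$ with $\Phi$ a Schwartz function. Then $\langle u_1,\psi_{jk}\rangle=h^2\int\Phi_{jk}\,du_1''$, and $\sum_k|\Phi_{jk}|\le C2^{j/2}$. Adding the bounds for $u_1$ and $u-u_1$ proves the lemma. ∎

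Bounding each level separately would lose a logarithm. We avoid this by summing along the branches of a dyadic tree, in the spirit of the weak-type estimates of Cohen, Dahmen, Daubechies & DeVore (2003).

**Lemma 4.** *If $g\in L_2(Z)$ and $\partial_t^2g$ is a signed measure of total variation $\Gamma$, then $S_\tau(g)\le C\tau\Gamma$.*

*Proof.* The cells $Z_{jkl}=[\theta_{jl},\theta_{j,l+1})\times[k2^{-j},(k+1)2^{-j})$ form nested partitions of $Z$. Let $\sigma$ be any finite positive measure, and put $x_j(z)=2^{-j}\sigma(Z_{jkl})/\tau$ for $z\in Z_{jkl}$. Since $x_{j+1}\le x_j/2$,

$$\sum_{j,k,l}2^j\min\{2^{-2j}\sigma(Z_{jkl})^2,\tau^2\}=\tau\int\sum_j\min(x_j,x_j^{-1})\,d\sigma\le4\tau\sigma(Z). \tag{17}$$

Now take $\sigma=|\partial_t^2g|$. Two integrations by parts in $t$, together with (4), give

$$|\langle g,\Psi_{jkl}\rangle|\le C2^{-j}\sum_{n\in\mathbb Z^2}(1+|n|)^{-6}\sigma(Z_{j,k+n_1,l+n_2}).$$

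Each shift permutes the cells of a level. Apply (17) to the measures $C(1+|n|)^{-6}\sigma$ and use subadditivity. This gives $S_\tau(g)^{1/2}\le C(\tau\Gamma)^{1/2}\sum_n(1+|n|)^{-3}$, and the series converges. ∎

#### 4.3.3 The upper bound in (13)

For each $\theta$, modify $K1_B(\theta,\cdot)$ as in the proof of Lemma 3, now using end intervals of lengths $H_\theta$ and $H_{\theta+\pi}$. These do not overlap, because $2\tau\le|B|$. Call the result $g_1$, and put $g_2=K1_B-g_1$.

By (15), $1/H_\theta\le3w(\theta,\tau)/(2\tau)$. The total variation of $\partial_t^2g_1$ is therefore at most

$$4\int\frac{w(\theta,\tau)}{H_\theta}\,d\theta\le\frac{6Q(\tau)}\tau .$$

Lemma 4 gives $S_\tau(g_1)\le CQ(\tau)$.

The function $g_2(\theta,\cdot)$ has one piece at each end. Write $H=H_\theta$ and $w=w(\theta,\tau)$. The piece in direction $\theta$ is $u(h)=\ell(h)-wh/H$ for $0\le h\le H$. It is concave and nonnegative, and by (15) it is bounded by both $\ell(h)$ and $2w(1-h/H)$. Consequently

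$$a_u(h)\le v_\theta(h)+wh^2/H\le3v_\theta(h)\quad(h\le H),\qquad a_u(h)\le2\tau\quad(h>H).$$

Lemma 3, followed by (15) and (16), now gives

$$\begin{aligned}\sum_{j,k}2^j\langle u,\psi_{jk}\rangle^2&\le C\int_0^\infty v_\theta\{\min(h,H)\}^2\frac{dh}{h^3}\\&\le C\int_0^H\frac{\ell(h)^2}hdh+Cw^2\le C\int_0^\tau w(\theta,v)^2\frac{dv}v,\end{aligned}$$

where $u$ is placed in its original position on the $t$-axis. Integrating over $\theta$ and using (6), we obtain $S_\tau(g_2)\le CI(\tau)$.

By subadditivity and Lemma 2, $S_\tau(K1_B)\le CA_B(\tau)$. For $j\ge J$ we have $|d_{jkl}|\le2\|\Psi_{jkl}\|_1\le C2^{-j}\le C\tau$, so the tail sum in Proposition 1 is at most $CS_\tau(K1_B)$. Take $\eta=1$ in that proposition. Since $\tau\le A_B(\tau)$, the upper bound follows.

#### 4.3.4 The lower bound in (13)

We first work with a single projection, using second differences. A similar device appears in the Fourier estimates of Brandolini & Travaglini (2022).

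Put $a(\theta,h)=v_\theta(h)+v_{\theta+\pi}(h)$ and $h_\theta=\min(H_\theta,H_{\theta+\pi})$. Then $a(\theta,h_\theta)\le2\tau$, and $w(\theta,\tau)\le2\tau/h_\theta$ by (15). Moreover,

$$a(\theta,\gamma h)\le\gamma^2a(\theta,h)\quad(\gamma\ge1),\qquad a(\theta',h)\le a(\theta,h+2|\theta-\theta'|). \tag{18}$$

The first inequality follows by shrinking a cap towards a point of contact with its supporting line. The second holds because $B\subset\mathbb D$, so that the depth of any point of $B$ changes by at most $2|\theta-\theta'|$.

Fix $\theta$, and write $g=K1_B(\theta,\cdot)$ and $h=h_\theta$. Let $\Delta^2g$ be the second difference of $g$ with step $h$. On some interval of length $h$, only one of its three terms is nonzero, and that term runs through the end of $g$ whose integral is $\tau$. The Cauchy–Schwarz inequality gives $\|\Delta^2g\|^2\ge\tau^2/h$. Expanding $g$ in the basis $(\psi_{jk})_{j,k\in\mathbb Z}$ and using the bounded overlap of the spectra, we deduce

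$$\frac{\tau^2}h\le C\sum_{j\in\mathbb Z}\min(1,2^jh)^4\sum_kF_{jk}(\theta)^2 .$$

When $2^{-j}\ge h$, Lemma 3 and (18) give $\sum_kF_{jk}(\theta)^2\le C2^j(2^jh)^{-4}\tau^2$. For $L\ge1$, the levels with $2^{-j}>Lh$ thus contribute at most $C\tau^2/(Lh)$. Fix $L$, depending only on the wavelet, so large that this is at most $\tau^2/(2h)$. Then

$$\sum_{j:\,2^{-j}\le Lh_\theta}2^j\sum_kF_{jk}(\theta)^2\ge c\,\frac{\tau^2}{h_\theta^2}\ge c\,w(\theta,\tau)^2 . \tag{19}$$

It remains to show that thresholding loses this energy. Let $\Theta_j=\{\theta:2^{-j}\le Lh_\theta\}$, and suppose that $j\ge0$ and $\Theta_j$ is nonempty. Lemma 3 and (18) give, for every $\theta'$,

$$|F_{jk}(\theta')|\le C2^{j/2}\tau\{1+2^j\operatorname{dist}(\theta',\Theta_j)\}^2 .$$

Put $\gamma_{jl}=1+2^j\operatorname{dist}(\theta_{jl},\Theta_j)$. Integrating against $\phi^\circ_{j+5,l}$ and using (4) yields $|d_{jkl}|\le C\tau\gamma_{jl}^2$. Also by (4), $\sum_l|\phi^\circ_{j+5,l}|\le C2^{j/2}$ and $\int_{\Theta_j}|\phi^\circ_{j+5,l}|\le C2^{-j/2}\gamma_{jl}^{-4}$. The Cauchy–Schwarz inequality therefore gives

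$$\int_{\Theta_j}\Big(\sum_ld_{jkl}\phi^\circ_{j+5,l}\Big)^2d\theta\le C\sum_ld_{jkl}^2\gamma_{jl}^{-4}\le C\sum_l\min(d_{jkl}^2,\tau^2).$$

Multiply by $2^j$, and sum over $k$ and over the levels with $2^j\ge\tau^{-1/4}$. By (11),

$$\sum_{j:\,2^j\ge\tau^{-1/4}}2^j\int_{\Theta_j}\sum_kF_{jk}^2\,d\theta\le CS_\tau(K1_B)+C\tau^2 . \tag{20}$$

If $Lh_\theta\le\tau^{1/4}$, every level in (19) occurs in (20). For the remaining directions, $w(\theta,\tau)^2\le4L^2\tau^{3/2}$. Hence

$$Q(\tau)\le CS_\tau(K1_B)+C\tau^{3/2}.$$

By Lemma 2, $Q(\tau)\ge4A_B(\tau)\ge4\tau$. The last term can therefore be absorbed once $\tau$ is below a constant independent of $B$. Thus $S_\tau(K1_B)\ge cA_B(\tau)$, and Proposition 1 completes the proof of (13).

#### 4.3.5 The bounds in (14)

Write $P=P(B)$. Since $B\subset\mathbb D$, we have $2\tau\le|B|\le P$. At level $j$,

$$|b_\nu|\le C2^{-j},\qquad\sum_{\text{level }j}|b_\nu|\le CP .$$

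For wavelets, the second bound follows by integration by parts, since each is a partial derivative of a Schwartz function and $\nabla1_B$ has total variation $P$. The scaling functions contribute at most $C|B|$.

It follows that

$$\sum_\nu\min(b_\nu^2,2^j\tau^2)\le CP\sum_j\min(2^{-j},2^{j/2}\tau)\le CP\tau^{2/3}.$$

The same sum is at most $|B|$ by Parseval's identity. All omitted coefficients are $O(\tau)$, and $\varepsilon^2\le\min(|B|,P\tau^{2/3})$. So (9) gives the upper bound.

For the lower bound, choose $j_1$ with $2^{-j_1}\asymp\tau^{2/3}$, and put $m_B=\min(|B|,P2^{-j_1})$. Let $\mathcal E_j$ be the sum of $b_\nu^2$ at level $j$, so that $\mathcal E_j\le C\min(|B|,P2^{-j})$. For $j\ge j_1$ we have $b_\nu^2\le C2^j\tau^2$, and hence $R_{\rm WVD}(1_B)\ge c\sum_{j\ge j_1}\mathcal E_j$.

Let $x$ be perpendicular to a diameter of $B$, with $|x|=\eta2^{-j_1}$ and $0<\eta\le1$. The diameter has length $D\ge P/\pi$. By concavity, the chords parallel to $x$ have length $\ell\ge|B|/(2D)$ over a range of depths of length at least $D/2$. Therefore

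$$\|1_B(\cdot+x)-1_B\|^2=2\int\min\{|x|,\ell(h)\}\,dh\ge c\eta m_B .$$

On the other hand, the bounded overlap of the spectra gives

$$\|1_B(\cdot+x)-1_B\|^2\le C\sum_j\min(1,2^j|x|)^2\mathcal E_j\le C\eta^2m_B+C\sum_{j\ge j_1}\mathcal E_j .$$

A sufficiently small fixed $\eta$ yields $\sum_{j\ge j_1}\mathcal E_j\ge cm_B$. This completes the proof of Theorem 1. ∎

## 5 Comparison over Besov balls

### 5.1 Assumptions and rates

Let $1\le p<2$, $1\le q\le\infty$ and $s>2/p-1$. Let $\mathcal B$ be the set of functions supported in $\mathbb D$ whose norm in $B^s_{p,q}(\mathbb R^2)$ is at most $1$. Put

$$s'=s+1-\frac2p,\qquad\bar s=\frac{s+s'}2,$$

$$r=\min\Big(\frac{2\bar s}{\bar s+3/2},\frac{2s'}{s'+1}\Big),\qquad r^*=\min\Big(\frac{2s}{s+3/2},\frac{2s'}{s'+1/2}\Big).$$

Each entry in $r$ is smaller than the corresponding entry in $r^*$, so $r<r^*<2$. In this section constants may depend on $s$, $p$ and $q$.

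**Theorem 2.** *Under these assumptions, for all sufficiently small $\varepsilon$,*

$$c\tau^r\le\sup_{f\in\mathcal B}R_{\rm VWD}(f)\le C\tau^r\log(1/\varepsilon),\qquad\sup_{f\in\mathcal B}R_{\rm WVD}(f)\le C\tau^{r^*}\log(1/\varepsilon).$$

*In particular, the vaguelette–wavelet estimator falls short of the minimax rate over $\mathcal B$ by a power of $\varepsilon$.*

The wavelet–vaguelette bound is of a known type (Donoho, 1995) and is included for comparison. For $s\ge4/p-2$ the first entry determines $r$. The vaguelette–wavelet estimator then behaves as though the smoothness were halfway between $s$ and the smoothness $s'$ available in $L_2$.

### 5.2 Proof

#### 5.2.1 Upper bounds

Let $T_j$ map a function $f$ on $\mathbb R^2$ to the sequence $(\langle Kf,\Psi_{jkl}\rangle)_{k,l}$. We have $\sum_{k,l}|\Psi_{jkl}|\le C2^j$ and $\|Kf\|_1\le2\pi\|f\|_1$, so $T_j$ has norm at most $C2^j$ from $L_1$ to $\ell_1$. By (3) and (6), its norm from $L_2$ to $\ell_2$ is at most $C2^{-j/2}$. The Riesz–Thorin theorem bounds its norm from $L_p$ to $\ell_p$ by $C2^{j(3/p-2)}$.

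Let $f_j$ be obtained from $f\in\mathcal B$ by a smooth dyadic band-pass filter equal to $1$ at frequencies of modulus between $2\pi2^j/3$ and $8\pi2^j/3$. Then $T_jf=T_jf_j$ and $\|f_j\|_p\le C2^{-js}$. Bernstein's inequality gives $\|f_j\|_2\le C2^{-js'}$. There are $O(2^{2j})$ indices at level $j$ that are not minor, so their contribution to $S_\tau(Kf)$ is at most

$$C\min\big\{2^{3j}\tau^2,\ \ \tau^{2-p}2^{j(4-2p-sp)},\ \ 2^{-2js'}\big\}. \tag{21}$$

Regard $j$ as real. The first two terms agree when $2^{j(\bar s+3/2)}=1/\tau$, with common value $\tau^{2\bar s/(\bar s+3/2)}$. The last two agree when $2^{j(s'+1)}=1/\tau$, with common value $\tau^{2s'/(s'+1)}$. The first term increases, the last decreases and the middle one is monotone. Hence (21) never exceeds $C\tau^r$.

The levels below $J$ thus contribute at most $CJ\tau^r$. The tail sum in Proposition 1 is at most $C2^{-2Js'}\le C\tau^r$. Together with (10), for $\eta=\min(1,2-r)$, this proves the vaguelette–wavelet upper bound.

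For the other estimator, the coefficients $b_\nu$ at level $j$ have $\ell_p$ norm at most $C2^{-js'}$. Those with $|k|_\infty<2^{j+1}$ contribute to (9) at most

$$C\min\big\{2^{3j}\tau^2,\ (2^{j/2}\tau)^{2-p}2^{-js'p},\ 2^{-2js'}\big\}\qquad(j<J).$$

The crossings are now at $2^{j(s+3/2)}=1/\tau$ and $2^{j(s'+1/2)}=1/\tau$, so this is at most $C\tau^{r^*}$. The levels $j\ge J$ contribute $O(\tau^{2s'})$. The remaining coefficients decay rapidly and contribute $O(\tau^{2-\eta})$ for every $\eta\in(0,1]$, as in (10).

#### 5.2.2 The lower bound

Fix a nonzero smooth radial function $u$ supported in $\mathbb D$. Take $j$ large and $N\in\{1,2^j\}$. Divide the square $[-\frac14,\frac14]^2$ into $N$ equal vertical strips. Let $x_i$ be uniform in strip $i$, and let $\sigma_i$ be a symmetric random sign, all independently. Put

$$f=\beta\sum_{i=1}^N\sigma_i\,u\{2^j(\cdot-x_i)\},\qquad\beta=\eta\tau2^{2j},$$

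where $\eta$ is a small constant. The supports lie in $\mathbb D$ and have bounded overlap. Interpolation between $L_p$ and a Sobolev space of order greater than $s$ gives, for every realization,

$$\|f\|_{B^s_{p,q}}\le C\beta N^{1/p}2^{j(s-2/p)}=C\eta\tau N^{1/p}2^{j(s'+1)}. \tag{22}$$

For the single bump $u\{2^j(\cdot-x)\}$,

$$F_{jk}(\theta)=2^{-3j/2}U(2^jx\cdot e_\theta-k),\qquad U(t)=\int u(z)\psi(t+z_1)\,dz.$$

The Schwartz function $U$ is nonzero, because the Fourier transform of $u$ is radial, analytic and not identically zero. By (4), the principal coefficients $G_{kl}(x)$ of this bump at level $j$ satisfy

$$|G_{kl}(x)|\le C2^{-2j}(1+|2^jx\cdot e_{\theta_{jl}}-k|)^{-1}.$$

If $x$ is uniform in the whole square, the density of $x\cdot e_\theta$ is bounded above, and is bounded below on $[-\frac18,\frac18]$, uniformly in $\theta$. The function $\sum_kU(t-k)^2$ is periodic with positive mean. Using (11), we conclude that for large $j$

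$$EG_{kl}(x)^2\le C2^{-5j},\qquad\sum_{k,l}EG_{kl}(x)^2\ge c2^{-3j}.$$

The laws of the $x_i$ average to the uniform law on the square. So the coefficients of $Kf$ satisfy

$$Ed_{jkl}^2=\beta^2N\,EG_{kl}(x)^2\le C\eta^2\tau^2.$$

Each $d_{jkl}$ is a sum of independent symmetric terms bounded by $C\eta\tau$, and therefore

$$Ed_{jkl}^4\le3(Ed_{jkl}^2)^2+C\eta^2\tau^2Ed_{jkl}^2\le C\eta^2\tau^2Ed_{jkl}^2 .$$

Now use $\min(d^2,\tau^2)\ge d^2-d^4/\tau^2$. For a sufficiently small fixed $\eta$,

$$ES_\tau(Kf)\ge2^{j-1}\sum_{k,l}Ed_{jkl}^2\ge cN2^{2j}\tau^2,$$

and some realization attains this bound.

For each of the two choices of $N$, take the largest $j$ with $\tau N^{1/p}2^{j(s'+1)}\le1$. By (22), $f\in\mathcal B$ if $\eta$ is small enough. The choice $N=1$ gives $S_\tau(Kf)\ge c\tau^{2s'/(s'+1)}$. Since $s'+1+1/p=\bar s+3/2$, the choice $N=2^j$ gives $S_\tau(Kf)\ge c\tau^{2\bar s/(\bar s+3/2)}$. Proposition 1 completes the proof of Theorem 2. ∎

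### 5.3 Remarks on the comparison

The vaguelette–wavelet lower bounds cannot be evaded by tuning the threshold. Suppose that (7) is used with soft or hard thresholding and arbitrary nonrandom thresholds, which may depend on the level and on $f$. The proof of (12) is unchanged. Every coefficient has mean square error at least $c\min(d^2,\varepsilon^2)$, for the following reasons.

- For hard thresholding, the error is either $-d$ or the noise itself.
- For a soft threshold of at least $\varepsilon$, the proof of the lower bound in (8) applies.
- For a smaller soft threshold, the absolute error is at least $|X-d|-\varepsilon$.

The risk is consequently at least $cS_\varepsilon(Kf)\ge cS_\tau(Kf)/\log(1/\varepsilon)$. Even ideal thresholds therefore improve the vaguelette–wavelet rates in Theorems 1 and 2 by at most a logarithmic factor.

Theorem 2 is consistent with the theorem of Abramovich & Silverman (1998). Their proof uses the fact that $K$ maps $B^s_{p,q}$ into $B^{s+\alpha}_{p,q}$. The Radon transform spreads a point feature along a curve, and for $p<2$ this costs $1/p-1/2=s-\bar s$ derivatives. Conversely, it concentrates a straight edge at a point, which accounts for the gain on polygons.

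## 6 Conclusions

In planar tomography, each decomposition can outperform the other by a power of the noise level. The wavelet–vaguelette method is the better one over the Besov balls of Section 5, whose least favourable members for its competitor consist of small scattered features. The vaguelette–wavelet method is the better one for convex polygons, and is near-minimax for them in the sense of Corollary 2 without being told their shape.

For any convex body covered by Theorem 1, the error of sinogram thresholding is measured by the wet part. Bárány & Larman (1988) showed that the convex hull of $n$ independent uniform points in $B$ misses an expected area of order $A_B(|B|/n)$. Up to constants, then, the estimator is as accurate as the convex hull of a sample of $|B|/\tau$ points from the body.

The results concern continuous Gaussian data and Meyer wavelets, and the constants have not been evaluated. For bodies with smooth, positively curved boundaries both methods have rate $\tau^{2/3}$, which is slower than that of curvelets. The proof of (13) relies on the concavity of chord lengths, and we have not determined the corresponding law in higher dimensions.
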